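# Funnel Bandits with Same-Stage Gaps: The Optimal Trade-off Between Exploration and Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

In a funnel bandit, a conversion is observed only after a long delay, but the user's progress through earlier stages is seen sooner. The regret bound of Potluru, Kveton, Shah and Veloso avoids the full delay only for arms whose intermediate survival rate is already below the *final* conversion rate of the best arm. We show that it is enough for an arm to stay behind the leader of the *same* stage. On some two-armed funnels this reduces the regret from linear to logarithmic. We also determine the price of such a guarantee. If the exploration term has coefficient $\lambda$, the best possible coefficient of the delay term is $\Theta(\log w/\log(\lambda/\log K))$, where $w$ is the delay and $K$ is the number of arms. The bounds match from logarithmic exploration onward, for $K$ and $\lambda$ up to a fixed power of $w$.

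## 1 Introduction

In a *stochastic multi-armed bandit*, an agent repeatedly chooses among arms with unknown mean rewards and tries to earn almost as much as the best arm. In marketing, the reward may be known only months after the choice. The *funnel bandit* of Potluru et al. [12] models what is seen in the meantime: each user passes through $L$ stages, and the agent learns after $w_j$ rounds whether the user survived stage $j$.

Let $\mu_{i,j}$ be the probability of surviving the first $j$ stages under arm $i$. Let $\mu^*=\max_i\mu_{i,L}$ and $\Delta_i=\mu^*-\mu_{i,L}$. For a unique optimal arm, Theorem 2 of [12] bounds the regret of the algorithm `FunUCB` by

$$
\frac{\pi^2}{3}KL+\sum_{i:\Delta_i>0}\Delta_i\min_{j:\Delta_{i,j}>0}\left(\frac{6\log n}{\Delta_{i,j}^2}+w_j\right),
\qquad \Delta_{i,j}=\mu^*-\mu_{i,j}. \tag{1}
$$

The condition $\Delta_{i,j}>0$ is demanding. Suppose two campaigns retain 60% and 40% of their users after a week, and a tenth of those users eventually convert. The first week identifies the better campaign. Yet 40% exceeds 6%, so (1) charges the full delay. The same is true of the bounds for reward-dependent delays in [3, 8], and [12] leaves lower bounds open.

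We make three contributions.

- We give an algorithm, `FunLead`, whose bound replaces $\Delta_{i,j}$ with a same-stage gap $\Gamma_{i,j}\ge\Delta_{i,j}$ (Theorem 3). It is not told which stages are informative, and early stages may be misleading.
- We prove a lower bound that matches its trade-off between exploration and delay up to constant factors, including the dependence on $K$ (Theorem 5).
- We show that a new algorithm is needed: `FunUCB` can have linear regret on a funnel where the optimal arm leads at every stage (Proposition 6).

## 2 Setting

There are $K\ge2$ arms, $L$ stages, integer delays $0\le w_1\le\dots\le w_L$, and a known horizon $n\ge\max\{K,9\}$. A *funnel* is an array of means with $1\ge\mu_{i,1}\ge\dots\ge\mu_{i,L}\ge0$.

In round $t$ the agent pulls an arm $I_t$. This generates a fresh binary vector $Y_{1,t}\ge\dots\ge Y_{L,t}$ with means $\mu_{I_t,1},\dots,\mu_{I_t,L}$. The entry $Y_{j,t}$ is revealed at the end of round $t+w_j$. The regret is $R(n)=\mathbb E\sum_{t=1}^n\Delta_{I_t}$.

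Let $N_i(t)$ be the number of pulls of arm $i$ before round $t$, with $N_i(t)=0$ for $t\le1$. At the start of round $t$, the agent has $T_{i,j}(t)=N_i(t-w_j)$ stage-$j$ outcomes of arm $i$.

A *leader* of stage $j$ is an arm that maximizes $\mu_{i,j}$. The *lead* $\delta_j$ is the difference between the two largest means of that stage, and is zero in case of a tie. We define the *stage gap* and the *persistent gap* by

$$
g_{i,j}=\max_k\mu_{k,j}-\mu_{i,j},\qquad \Gamma_{i,j}=\min_{j'\ge j}g_{i,j'} .
$$

For $j'\ge j$ we have $\max_k\mu_{k,j'}\ge\mu^*$ and $\mu_{i,j'}\le\mu_{i,j}$. Hence

$$
\Gamma_{i,j}\ge\Delta_{i,j},\qquad \Gamma_{i,L}=\Delta_i. \tag{2}
$$

An *assignment* gives each suboptimal arm $i$ a stage $j_i$ with $\Gamma_{i,j_i}>0$. By (2), every choice of stages allowed in (1) is an assignment. Its exploration cost and delay cost are

$$
S=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\Gamma_{i,j_i}^2},\qquad
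W=\int_0^1\max\{w_{j_i}:\Delta_i>x\}\,dx,
$$

where $\max\emptyset=0$. The cost $W$ is at most the delay term $\sum_i\Delta_iw_{j_i}$ of (1). It is also at most $\max_i\Delta_i\cdot\max_iw_{j_i}$.

## 3 Funnel Algorithm

`FunLead` lets each stage authorize as many pulls of an arm as would be affordable if that stage's ranking were final. It follows the deepest stage that authorizes a pull. While deep stages wait for data, control passes to shallower ones.

The algorithm has a parameter $\lambda\ge512\log n$ and two confidence levels,

$$
b=4\log n,\qquad a=\log\bigl(2Kb(1+\log_2n)\bigr).
$$

Our assumption on $n$ gives $2\le a\le b$. The weak level $a$ lets the sample sizes grow quickly. The strong level $b$ limits the damage when the weak intervals fail.

Let $\hat\mu_{i,j}(t)$ be the mean of the first $s$ stage-$j$ outcomes of arm $i$, where $s$ is the largest power of two not exceeding $T_{i,j}(t)$. For $c\in\{a,b\}$, let $r^c_{i,j}(t)=\sqrt{c/T_{i,j}(t)}$. With no outcomes, the estimate is $0$ and the radius is infinite. We bound the stage gap from above by

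$$
G^c_{i,j}(t)=\operatorname{clip}_{[0,1]}\Bigl[\max_{k\ne i}\bigl(\hat\mu_{k,j}(t)+r^c_{k,j}(t)\bigr)-\hat\mu_{i,j}(t)+r^c_{i,j}(t)\Bigr].
$$

Stage $j$ *admits* arm $i$ in round $t$ if

$$
N_i(t)\,G^c_{i,j}(t)^2\le\lambda c/a\qquad\text{for both }c\in\{a,b\}. \tag{3}
$$

The count $N_i(t)$ includes pulls whose outcomes are pending. A stage that admits no arm is *blocked*.

> **Algorithm 1: `FunLead`.** For $t=1,\dots,n$:
>
> 1. Let $J_t$ be the largest stage that is not blocked, or $0$ if all stages are blocked.
> 2. If $J_t\ge1$, pull any arm admitted by stage $J_t$. Otherwise pull any arm.

## 4 Analysis

We first bound the regret of `FunLead`, then discuss the bound, and finally prove that it is tight.

### 4.1 Upper Bound

We may suppose that each arm has an i.i.d. sequence of outcome vectors, and that its $s$-th pull uses the $s$-th vector.

**Lemma 1.** *Let $E_c$ be the event that, for all $i,j$ and all powers of two $s\le n$, the mean of the first $s$ stage-$j$ outcomes of arm $i$ is within $\sqrt{c/(2s)}$ of $\mu_{i,j}$. Then $E_a\subseteq E_b$, $\mathbb P(\bar E_a)\le1/b$ and $\mathbb P(\bar E_b)\le1/n$. On $E_c$, in every round,*

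$$
g_{i,j}\le G^c_{i,j}\le\Bigl[g_{i,j}+2r^c_{i,j}+\max_{k\ne i}\bigl(2r^c_{k,j}-g_{k,j}\bigr)\Bigr]_+ . \tag{4}
$$

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality [9] states that the empirical distribution function $F_s$ of $s$ i.i.d. samples from $F$ satisfies $\mathbb P(\sup|F_s-F|>\epsilon)\le2e^{-2s\epsilon^2}$. Applied to the number of stages that a user survives, it covers all $j$ at once. A union bound over $i$ and $s$ gives $\mathbb P(\bar E_c)\le2K(1+\log_2n)e^{-c}$, which implies both probability bounds. The inclusion follows from $a\le b$.

Each estimate uses more than half of the available outcomes. So $|\hat\mu_{i,j}-\mu_{i,j}|\le r^c_{i,j}$ on $E_c$, and (4) follows. ∎

The key step is that a stage cannot be blocked for long, whichever arms are pulled in the meantime. Let

$$
h_j=\min\{1+w_j,\ \delta_j^{-2}\},\qquad \beta_c=\frac{\lambda}{64c}\ge2 .
$$

**Lemma 2.** *Let $c\in\{a,b\}$. On $E_c$, stage $j$ is blocked in at most $(2+\log h_j/\log\beta_c)\,w_j$ rounds.*

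*Proof.* We drop the index $j$. Call arm $i$ *open* in round $t$ if $T_i(t)g_i^2\le16b$, and *closed* otherwise. Leaders are always open. A closed arm stays closed and satisfies $2r_i^b<g_i$. Let $\sigma(t)$ be the smallest $T_i(t)$ among the open arms.

Suppose that the stage is blocked in round $t$. We claim that every open arm $i$ satisfies $N_i(t)>\lambda$, and also

$$
N_i(t)g_i^2>32b\qquad\text{or}\qquad N_i(t)>\beta_c\,\sigma(t). \tag{5}
$$

Indeed, $N_i(t)(G_i^d)^2>\lambda d/a$ for some $d\in\{a,b\}$. Since $G_i^d\le1$, we get $N_i(t)>\lambda$, which also proves (5) when $\sigma(t)=0$. Otherwise let $f=\max\{c,d\}$. The event $E_f$ holds, and closed arms contribute negative terms to the maximum in (4). Therefore

$$
G_i^d\le G_i^f\le g_i+4\sqrt{f/\sigma(t)}\le\max\Bigl\{2g_i,\ 8\sqrt{f/\sigma(t)}\Bigr\}.
$$

If the first term attains the maximum, then $N_i(t)g_i^2>\lambda/4\ge32b$. If the second does, then $N_i(t)>\lambda d\,\sigma(t)/(64af)\ge\beta_c\sigma(t)$, because $d/f\ge a/c$. This proves the claim.

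Now let $t'\ge t+w$, so that $T_i(t')\ge N_i(t)$. An arm that is open in round $t'$ was open in round $t$, and it cannot satisfy the first alternative of (5). Hence

$$
\sigma(t')>\max\{\lambda,\ \beta_c\,\sigma(t)\}. \tag{6}
$$

Next we show that $\sigma(t)\le\lambda h$ in a blocked round. For an open arm with $T_i(t)=\sigma(t)$, either alternative of (5) gives $N_i(t)>2\sigma(t)$. Thus $w\ge N_i(t)-T_i(t)>\sigma(t)$. In particular, a stage with $w=0$ is never blocked.

If $\sigma(t)\delta^2>16b$, then the leader is unique and all other arms are closed. The leader has $2r^b_i<\delta/2$, and every other arm has $2r_k^b-g_k<-g_k/2\le-\delta/2$. By (4), the leader has $G^a_i\le G^b_i=0$ and is admitted, a contradiction. So $\sigma(t)\le\min\{w,16b\delta^{-2}\}\le\lambda h$.

Finally, let $t_1$ be the first blocked round, and let $t_{k+1}$ be the first blocked round at or after $t_k+w$. If this sequence has $p$ terms, there are at most $pw$ blocked rounds. For $p\ge2$, (6) gives $\lambda\beta_c^{p-2}<\sigma(t_p)\le\lambda h$. Hence $p\le2+\log h/\log\beta_c$. ∎

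**Theorem 3.** *For every funnel, every $\lambda\ge512\log n$ and every assignment, the regret of `FunLead` satisfies*

$$
R(n)\le2\lambda\sum_{i:\Delta_i>0}\frac{\Delta_i}{\Gamma_{i,j_i}^2}+\rho\,W,
\qquad
\rho=2+\frac{2\log h}{\log\beta_a}=O\left(1+\frac{\log h}{\log(\lambda/\log K)}\right),
$$

*where $h=\max_ih_{j_i}\le1+\max_iw_{j_i}$.*

*Proof.* Fix $c\in\{a,b\}$ and assume $E_c$. We split the pulls of a suboptimal arm $i$ according to $J_t$.

If $J_t\ge j_i$, then $G^c_{i,J_t}(t)\ge g_{i,J_t}\ge\Gamma_{i,j_i}$. By (3), $N_i(t)\le\lambda c/(a\Gamma_{i,j_i}^2)$. Since $\Gamma_{i,j_i}\le1$, these pulls cost at most $(1+\lambda c/a)S$ over all arms.

Call the remaining suboptimal pulls *early*. Their cost is

$$
\int_0^1\#\{t\text{ early}:\Delta_{I_t}>x\}\,dx .
$$

For $x<\max_i\Delta_i$, let $j(x)=\max\{j_i:\Delta_i>x\}$. Every round counted in the integrand has $J_t<j_{I_t}\le j(x)$, so stage $j(x)$ is blocked in that round. By Lemma 2, the integrand is at most $(2+\log h/\log\beta_c)\,w_{j(x)}$. Thus, on $E_c$,

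$$
\sum_{t=1}^n\Delta_{I_t}\le B_c:=\Bigl(1+\frac{\lambda c}{a}\Bigr)S+\Bigl(2+\frac{\log h}{\log\beta_c}\Bigr)W .
$$

Lemma 1 now gives $R(n)\le B_a+(B_b-B_a)/b+\max_i\Delta_i$. Since $\beta_b\ge2$,

$$
\log\beta_a=\log\beta_b+\log(b/a)\le(1+\log_2b)\log\beta_b\le b\log\beta_b .
$$

It follows that $(B_b-B_a)/b\le\lambda S/2+W\log h/\log\beta_a$. Adding the terms and using $\max_i\Delta_i\le S$ proves the bound.

For the order of $\rho$, let $y=\lambda/\log K$. We have $a\le\log K+O(\log\lambda)$, so $1/\beta_a=O(y^{-1/2})$. Together with $\beta_a\ge2$, this gives $\log\beta_a=\Omega(\log y)$. ∎

### 4.2 Discussion

We take $\lambda=512\log n$ here. The constants have not been optimized.

- **Comparison with (1).** Theorem 3 allows more stages, uses larger gaps, and has no $KL$ term. It can replace $w_L$ with $w_1$ even when (1) gains nothing from the funnel. The factor $\rho$ is $O(1)$ when the leads of the assigned stages are bounded below. For fixed $K$, leads of order $1/\mathrm{polylog}(n)$ suffice.
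- **The condition on the funnel is sharp.** Let $w_L\ge n$ and fix the means and the other delays. The regret is $O(\log n)$ whenever the unique optimal arm is the unique leader of stage $L-1$. Suppose instead that a suboptimal arm is the unique leader there. Changing only the unseen last stage makes that arm uniquely optimal, and no algorithm has $o(n)$ regret on both funnels.
- **General proxies.** The proof of Theorem 3 uses nested outcomes only in Lemma 1. By Hoeffding's inequality, the theorem holds for arbitrary $[0,1]$-valued stage outcomes if $K$ is replaced with $KL$ in $a$, in $\rho$ and in the condition on $n$.

When leaders are nearly tied, $\rho W$ can exceed the delay term of (1) by a logarithmic factor. Section 4.3 shows that no algorithm with same-stage guarantees on all funnels avoids this. One can instead cap the loss, at the price of giving up the new bound on such funnels.

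**Corollary 4.** *Fix $\kappa\ge2$. Run `FunLead` until the number of blocked rounds of some stage $j$ would exceed $\kappa w_j$, and then start `FunUCB` afresh. On every funnel with a unique optimal arm, the regret is at most $O(\kappa)$ times (1). If $\delta_j\ge2^{1-\kappa/2}$ for all $j$, the bound of Theorem 3 holds as well.*

*Proof.* Before the switch, stage $j$ is blocked at most $\kappa w_j$ times. The proof of Theorem 3 bounds the regret of these rounds by $2\lambda S+\kappa W$. By (2), this is $O(\kappa)$ times (1) for the stages that minimize (1). The remaining rounds are covered by (1) itself.

Under the condition on the leads, $2+\log h_j/\log\beta_b\le\kappa$ for all $j$. By Lemma 2 there is no switch on $E_b$, and the proof of Theorem 3 applies unchanged. ∎

### 4.3 Lower Bound

The lower bound holds even for guarantees in which $W$ is replaced with the larger sum from (1).

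**Theorem 5.** *There are absolute constants $c_0,w_0>0$ with the following property. Let $w\ge w_0$ be an integer, and let*

$$
L=3,\quad (w_1,w_2,w_3)=(0,\,w,\,\lceil w\log w\rceil),\quad n\ge w_3,\quad 3\le K\le w^{1/20},\quad \log K\le\lambda\le w^{1/20}.
$$

*Suppose that an algorithm satisfies*

$$
R(n)\le\sum_{i:\Delta_i>0}\Delta_i\left(\frac{\lambda}{\Gamma_{i,j_i}^2}+\rho\,w_{j_i}\right) \tag{7}
$$

*for every funnel with a unique optimal arm and every assignment. Then*

$$
\rho\ge c_0\,\frac{\log w}{\log(2\lambda/\log K)} .
$$

In the proof, a decoy arm leads the first stage. Guarantee (7) forbids heavy sampling of any other arm until the agent has ruled out a better arm at the second stage. With constant probability, each gain in precision by a factor $\sqrt q$, where $q\asymp\lambda/\log K$, takes $w$ more rounds. Nearly all of those rounds go to the decoy.

*Proof.* We may assume that $\rho\le w^{1/20}$. Set

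$$
m=\Bigl\lfloor\frac{K-1}{2}\Bigr\rfloor,\quad u=\log\Bigl(1+\frac m{128}\Bigr),\quad q=\frac{2^{13}\lambda}{u},\quad M=\Bigl\lfloor\frac{\log w}{20\log q}\Bigr\rfloor,\quad \epsilon_k=w^{-2/5}q^{-k/2}.
$$

Note that $q\ge4$. We first show that $\rho\ge M/4-1$, for which we may assume $M\ge1$. Let $n_0=Mw\le w_3$. No third-stage outcome arrives during the first $n_0$ rounds.

Arm $K$ is the decoy. The other arms are called *ordinary*, and we split them into two groups of size at least $m$ each. Under the reference law $\mathbb P$, the first two means are $(1,\frac12-\epsilon_0)$ for the decoy and $(\frac34,\frac12)$ for the ordinary arms. To *raise* an ordinary arm $i$ by $\epsilon$ is to change its second mean to $\frac12+\epsilon$. We denote the resulting law by $\mathbb P_{i,\epsilon}$.

Let $\mathcal F_t$ be generated by the agent's internal randomness and its observations before the pull in round $t$. For $t\le n_0$, let $\Lambda_i^\epsilon(t)$ be the density of $\mathbb P_{i,\epsilon}$ with respect to $\mathbb P$ on $\mathcal F_t$. It has one factor for each observed second-stage outcome of arm $i$. This factor is $1+2\epsilon$, $1-4\epsilon$ or $1$ when $(Y_1,Y_2)$ is $(1,1)$, $(1,0)$ or $(0,0)$, respectively.

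Under $\mathbb P$, each factor has conditional mean $1$ and conditional second moment at most $1+8\epsilon^2$. At most one factor arrives per round. The product of the densities of two distinct arms is therefore a martingale, and it is the density for raising both arms.

For a group $A$, define

$$
Z_{k,A}(t)=\frac1{|A|}\sum_{i\in A}\Lambda_i^{\epsilon_k}(t).
$$

Let $\tau'_k$ be the first $t\le n_0$ at which $Z_{k,A}(t)<\frac12$ for at least one group, or $n_0+1$ if there is none. Let $\tau_k=\max_{0\le l\le k}\tau'_l$. These are stopping times.

**Step 1: ordinary arms are rarely pulled before $\tau_k$.** We claim that for every ordinary arm $i$ and every $0\le\epsilon\le\epsilon_k/2$,

$$
\mathbb E_{i,\epsilon}[N_i(\tau_k)]\le32\lambda/\epsilon_k^2. \tag{8}
$$

Fix $l\le k$ and an arm $i'$ in the group $A'$ that does not contain $i$. Raise $i$ by $\epsilon$ and $i'$ by $\epsilon_l$. Let arm $i$ lose all its users in the third stage, and let the other arms lose none. Then $i'$ is uniquely optimal.

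Assign stage 2 to the decoy and stage 1 to the other suboptimal arms. Arm $i$ has $\Delta_i\ge\frac12$ and $\Gamma_{i,1}\ge\epsilon_l/2$. For every other suboptimal arm, the persistent gap equals the final gap and lies in $[\epsilon_l,2\epsilon_0]$. Dividing (7) by $\Delta_i$ shows that the expected number of pulls of $i$ in this funnel is at most

$$
\frac{4\lambda}{\epsilon_l^2}+\frac{2\lambda K}{\epsilon_l}+4\rho\epsilon_0w\le\frac{8\lambda}{\epsilon_l^2}.
$$

Here we used $K\epsilon_l\le1$ and $4\rho\epsilon_0w\le4w^{13/20}\le2w^{4/5}$.

Since $Z_{l,A'}(t)\ge\frac12$ for $t<\tau'_l$, averaging over $i'\in A'$ gives

$$
\mathbb E_{i,\epsilon}[N_i(\tau'_l)]
\le2\sum_{t=1}^{n_0}\mathbb E\bigl[\Lambda_i^\epsilon(t)\,Z_{l,A'}(t)\,\mathbb 1\{I_t=i\}\bigr]
\le\frac{16\lambda}{\epsilon_l^2}.
$$

Summing this geometric series over $l\le k$ proves (8).

**Step 2: each level costs a delay.** We claim that for $0\le k<M$,

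$$
\mathbb P\bigl(\tau_{k+1}>\min\{\tau_k+w,\ n_0\}\bigr)\ge\tfrac12. \tag{9}
$$

Fix a group $A$. Let $\epsilon=\epsilon_{k+1}$ and $s=\lfloor u/(8\epsilon^2)\rfloor$. Let $\tilde\Lambda_i$ be $\Lambda_i^\epsilon$ frozen after its first $s$ factors, and let $\tilde Z$ be the average of $\tilde\Lambda_i$ over $i\in A$.

The martingales $\tilde\Lambda_i$ have mean $1$ and are pairwise uncorrelated. The process $\tilde\Lambda_i(t)^2(1+8\epsilon^2)^{-\min\{T_{i,2}(t),s\}}$ is a supermartingale, so

$$
\mathbb E[\tilde\Lambda_i(n_0)^2]\le(1+8\epsilon^2)^s\le1+m/128 .
$$

Thus $\tilde Z(n_0)$ has variance at most $1/128$. Doob's maximal inequality, applied to $(\tilde Z-1)^2$, gives

$$
\mathbb P\Bigl(\min_{t\le n_0}\tilde Z(t)<\tfrac34\Bigr)\le\tfrac18. \tag{10}
$$

Next we control the effect of freezing. Let $\zeta_i$ be the first $t\le\min\{\tau_k,n_0\}$ with $N_i(t)>s$, or $\infty$ if there is none. Then

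$$
V(t)=\frac1{|A|}\sum_{i\in A}\tilde\Lambda_i(t)\,\mathbb 1\{\zeta_i\le t\}
$$

is a nonnegative submartingale. When $\zeta_i$ is finite, $T_{i,2}(\zeta_i)\le N_i(\zeta_i-1)\le s$, and so $\tilde\Lambda_i(\zeta_i)=\Lambda_i^\epsilon(\zeta_i)$. Optional stopping, Markov's inequality and (8) yield

$$
\mathbb E\bigl[\tilde\Lambda_i(n_0)\mathbb 1\{\zeta_i\le n_0\}\bigr]
=\mathbb P_{i,\epsilon}(\zeta_i\le n_0)
\le\frac{32\lambda}{\epsilon_k^2(s+1)}\le\frac{256\lambda}{uq}=\frac1{32}.
$$

By Doob's inequality again,

$$
\mathbb P\Bigl(\max_{t\le n_0}V(t)>\tfrac14\Bigr)\le\tfrac18. \tag{11}
$$

Let $t\le\min\{\tau_k+w,n_0\}$. If $\zeta_i>t$, then $N_i(t-w)\le s$, and so $\Lambda_i^\epsilon(t)=\tilde\Lambda_i(t)$. Hence $Z_{k+1,A}(t)\ge\tilde Z(t)-V(t)$. By (10) and (11), with probability at least $\frac34$ this is at least $\frac12$ for all such $t$. A union bound over the two groups proves (9).

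**Step 3: the waiting rounds go to the decoy.** The sequence $\tau_k$ is nondecreasing and $n_0=Mw$. So if $X$ of the $M$ events in (9) occur, then $\tau_M-1\ge Xw$. It follows that $\mathbb E[\tau_M-1]\ge Mw/2$.

By (8) with $\epsilon=0$, the expected number of pulls of ordinary arms before $\tau_M$ is at most

$$
32K\lambda/\epsilon_M^2\le32w^{19/20}\le w .
$$

The decoy is therefore pulled at least $(M/2-1)w$ times in expectation.

Complete the reference funnel with third-stage means $\frac12$ for arm 1, $0$ for the decoy, and $\frac12-\epsilon_0$ for the rest. The regret on this funnel is at least $(M/4-\frac12)w$. Assign stage 2 to the decoy and stage 3 to the other suboptimal arms. All the persistent gaps equal $\epsilon_0$, so (7) is at most

$$
\lambda\Bigl(\frac1{2\epsilon_0^2}+\frac K{\epsilon_0}\Bigr)+\rho\Bigl(\frac w2+K\epsilon_0w_3\Bigr)\le\frac w2+\rho w .
$$

Hence $\rho\ge M/4-1$.

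**Step 4: conclusion.** Give arms 1 and 2 the means $(1,1,1)$ and $(1,0,0)$, in either order, and give all other arms zero means. These two funnels look the same for $w$ rounds, so the regret is at least $w/2$ on one of them. By (7), $w/2\le\lambda K+\rho w$, and so $\rho\ge\frac14$. Combining the two bounds on $\rho$,

$$
\frac{\log w}{20\log q}\le M+1\le4\rho+5\le24\rho .
$$

Since $u=\Omega(\log K)$, we have $\log q=O(\log(2\lambda/\log K))$, which completes the proof. ∎

Theorems 3 and 5 match up to absolute constants for all $1024\log n\le\lambda\le w^{1/20}$ and $3\le K\le w^{1/20}$. When $n$ is polynomial in $w$, they give the following rates within this range.

| Exploration coefficient $\lambda$ | Number of arms $K$ | Optimal delay coefficient $\rho$ |
|---|---|---|
| $\Theta(\log n)$ | constant | $\Theta(\log n/\log\log n)$ |
| $\Theta(\log n)$ | $n^{\Theta(1)}$ | $\Theta(\log n)$ |
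| $\Theta(\log^2n)$ | any | $\Theta(\log n/\log\log n)$ |
| $n^{\Theta(1)}$ | any | $\Theta(1)$ |

For such $n$, the bound (1) is $O(w)$ on the funnel of Step 3. Every algorithm that satisfies (7) with $\rho\le w^{1/20}$ has regret at least $(M/4-\frac12)w$ there. This is the unavoidable loss mentioned in Section 4.2.

## 5 Related Work

Joulani et al. [6] showed that delay affects stochastic bandit regret additively. Lancewicki et al. [8] showed that arms can share a waiting period, which removes a factor of $K$ from the delay term. Our use of $W$ follows this idea. Schlisselberg et al. [13] sharpened the term to the delay times the average gap. Applied to the conversions alone, these results pay for $w_L$.

A funnel can also be viewed as a bandit with reward-dependent delays, in which a failure is reported when the user drops off. The closest results in that setting are those of [8] and Han [3]. Han removes the dependence on the optimal arm's delay. In a funnel, the cutoff in [3] for arm $i$ is the time at which $\Delta_{i,j}$ reaches a positive fraction of $\Delta_i$, so the condition in (1) remains. Han also proves a logarithmic lower bound that comes from many different arm-dependent delays. Theorem 5 instead forces the agent to wait out the same delay many times.

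Other work exploits early signals through a known link to the reward. Multi-fidelity bandits [7] assume bounds on the bias, and impatient bandits [10, 14] use a prior fitted to historical data. `FunLead` needs neither.

Several of our tools have precedents. The index $G$ is the gap index of Gabillon et al. [1]. Geometric sample sizes, and their trade-off with the number of rounds of adaptivity, come from batched bandits [2, 11]. There, Gao et al. [2] prove that $\Omega(\log n/\log\log n)$ batches are needed for near-optimal gap-dependent regret. Sizing a batch from a rough estimate appears in [5]. The truncated second moment of a mixture of likelihood ratios is a standard tool in sparse detection [4].

## 6 An Example

In place of simulations, we prove a separation between the two algorithms. Recall that `FunUCB` pulls an arm that maximizes $\min_j\bigl(\bar\mu_{i,j}+\sqrt{1.5\log t/T_{i,j}(t)}\bigr)$, where $\bar\mu_{i,j}$ averages all available outcomes. A stage without outcomes has an infinite index.

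**Proposition 6.** *Let $K=L=2$, $(w_1,w_2)=(0,w)$ and $n=2w$. Let the two arms have means $(1,\frac12)$ and $(\frac34,\frac7{16})$. For all large $w$, `FunUCB` has regret at least $n/128$, while `FunLead` with $\lambda=512\log n$ has regret $O(\log n)$.*

*Proof.* We have $\Gamma_{2,1}=\Delta_2=\frac1{16}$. Theorem 3 with $j_2=1$ bounds the regret of `FunLead` by $32\lambda$.

By the strong law of large numbers, there is a constant $s_0$ such that, with probability at least $\frac12$, all running averages of $s\ge s_0$ outcomes are within $\frac1{64}$ of their means. We follow `FunUCB` on this event.

During the first $w$ rounds, the index of arm 1 is at least $1$. After $s_0$ pulls, arm 2 is chosen only if its first-stage radius is at least $\frac{15}{64}$. For large $w$, it therefore gets at most $37\log w$ of these rounds.

Now let $3w/2<t\le2w$. Arm 2 has at most $37\log w$ second-stage outcomes, so its second-stage radius exceeds $\frac15$. A radius based on fewer than $s_0$ outcomes exceeds $1$. Hence both stage indices of arm 2 exceed $0.6$. Arm 1 has at least $w/2-O(\log w)$ second-stage outcomes, so its index is at most $\frac12+\frac1{64}+o(1)<0.6$.

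Arm 2 is thus pulled in all these rounds, and the regret is at least $\frac12\cdot\frac w2\cdot\frac1{16}=n/128$. ∎

## 7 Conclusions and Open Problems

An intermediate stage is useful as soon as a suboptimal arm falls behind the leaders and stays behind. We gave an algorithm that exploits this without knowing the stage, and we determined its optimal trade-off between exploration and delay up to constant factors.

Three questions remain. `FunLead` uses the horizon, and we do not know whether an anytime algorithm attains the same trade-off. Our constants are much larger than those in (1), so a version with sharp Kullback–Leibler constants would be valuable. Finally, it is open what should replace the persistent gap when users have contexts.
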